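# What Is a Training Task Worth in Meta-Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta-learner sees many tasks, each through a few examples, and must extract what the tasks share. For linear centroid meta-learning with $T$ tasks, Bai et al. (2021) showed that training with or without a train-validation split gives error of order $1/T$, and that dropping the split improves the constant. To our knowledge, the best constant over all methods was known only for Gaussian task distributions.

We determine this constant for every bounded task distribution, when the inputs are Gaussian and the dimension $d$ is proportional to the per-task sample size $n$. The optimal squared error for the centroid is $(R^2+\frac dn L_n)/T$. Here $R^2$ is the variance of the tasks and $L_n$ is the smallest test loss of any $n$-shot learner. The formula holds in the local minimax sense, up to an arbitrarily small relative change of $n$. We prove a similar formula for every moment of the task distribution. The optimum is attained by a method that splits the data and uses the held-out examples to correct the adapted predictor. Both the train-val and train-train methods can be worse by an arbitrarily large factor.

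## 1 Introduction

Meta-learning uses data at two levels. An inner loop fits a predictor to the examples of one task, and an outer loop pools many tasks to learn a prior. When each task has fewer examples than parameters, the outer loop sees only part of every task. How the examples are passed from the inner loop to the outer loop then determines how many tasks are needed.

Bai et al. (2021) quantified this for tasks that are noiseless linear models, with coefficient vectors spread around a centroid with total variance $R^2$. Let $\gamma=d/n$. The *train-val* method adapts on one part of the data and is scored on the rest. At its best tuning, it estimates the centroid with squared error $(1+\gamma)R^2/T$. The *train-train* method adapts and is scored on the same data, and its constant is strictly smaller.

Comparing two methods does not tell us whether either is close to optimal. It also leaves open whether the loss comes from splitting itself or from the way the split is used.

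> **Question:** Over all meta-learning methods, how much can be learned from one task with $n$ examples, and can a method that splits the data learn that much?

Our results are as follows.

- We analyze a *train-correct* method, which adds a held-out gradient step to the output of an inner algorithm and rotates the held-out fold (Section 3). For any inner algorithm with test loss $L$, it is unbiased and its constant is at most $R^2+\gamma L+o(1)$. No stability or consistency assumption is needed.

- Our main theorem shows that **no method can do better, at any task distribution** (Section 4.1). The optimal constant is $R^2+\gamma L_n$, where $L_n$ is the Bayes $n$-shot test loss. The task distribution may be sparse, clustered, discrete or supported on a manifold.

- The theorem gives the optimal constant for every moment of the task distribution. This includes the second moment, which is used to learn linear representations and preconditioners.

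- In the noiseless model of Bai et al., there are task distributions satisfying their assumptions on which both of their methods need at least $\gamma$ times as many tasks as necessary (Section 4.2).

### 1.1 Related work

**Linear meta-learning.** The centroid model is due to Denevi et al. (2018). Bai et al. (2021) and Chen and Chen (2022) computed sharp constants for particular methods. The closest optimality result is by Konobeev et al. (2021). For a Gaussian task distribution with known covariance, they showed that generalized least squares is optimal among unbiased estimators, and within a constant factor among all estimators. Their argument uses the explicit Gaussian likelihood.

Kong et al. (2020), Sun et al. (2021) and Jin et al. (2024) gave rates for second-moment estimators. Cai et al. (2026) obtained sharp subspace rates when each task has a full-rank design. Chamberlain (1992) derived efficiency bounds for random coefficient models with more observations than coefficients.

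**Debiasing and cross-fitting.** The train-correct method combines two known ideas. One is the debiasing step of Zhang and Zhang (2014), studied in the proportional regime for convex estimators by Javanmard and Montanari (2014) and Bellec and Zhang (2023). The other is cross-fitting (Schick, 1986; Chernozhukov et al., 2018). Correlation between folds can matter for unstable learners (Fava, 2026), but we show that here the dimension makes it negligible. Our lower bound resembles the survey sampling bound of Godambe and Joshi (1965), which assumes independent responses.

**High-dimensional Bayesian regression.** For priors with independent coordinates, the decoupling principle describes regression by an effective Gaussian channel (Guo and Verdú, 2005). The resulting error formulas were proved by Reeves and Pfister (2019) and Barbier et al. (2020). Fan et al. (2026) estimate the moments of such a prior from a single regression. Our constant has the form that decoupling suggests, but it concerns learning an unrestricted $d$-dimensional prior from many regressions. Our proof borrows the idea of choosing a sample size at which the posterior is stable (Montanari, 2008; Reeves and Pfister, 2019). It also uses the Gaussianity of random projections (Diaconis and Freedman, 1984).

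## 2 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, and sample sizes are rounded down.

**Tasks.** A task is a vector $w\sim\Pi$ in $\mathbb R^d$. A sample $S_m=(X,y)$ consists of $m$ independent examples
$$
x_i\sim\mathsf N(0,I_d),\qquad y_i=\langle x_i,w\rangle+\sigma\varepsilon_i,\qquad \varepsilon_i\sim\mathsf N(0,1), \tag{1}
$$
with $w$, $X$ and $\varepsilon$ independent. We observe a sample of size $n$ from each of $T$ independent tasks.

**Inner loop: any few-shot learner.** An inner algorithm $\mathcal A$ maps $S_m$ to a vector, possibly at random. Its squared error on a fresh example is
$$
\ell_{\mathcal A}=\sigma^2+\|w-\mathcal A(S_m)\|^2 .
$$
Its test loss is $L(\mathcal A)=\mathbb E\ell_{\mathcal A}$. The Bayes $m$-shot loss is $L_m=\inf_{\mathcal A}L(\mathcal A)$.

**Outer loop: learning moments.** The target is the tensor $M_q(\Pi)=\mathbb E[w^{\otimes q}]$. We write $\mu=M_1$ and $R^2=\mathbb E\|w-\mu\|^2$. For ridge regression centered at $w_0$, the excess test loss is a fixed multiple of $\|w_0-\mu\|^2$ (Bai et al., 2021). More generally, $M_1$ and $M_2$ determine the test loss of every inner algorithm that is affine in the labels.

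To define our method, take $K$ disjoint folds $(X_k,y_k)$ of size $b=\lfloor n/K\rfloor$ in each task.

> **Train-correct method.** For each ordered tuple $\alpha$ of $q$ distinct folds, let $a_\alpha$ be the output of $\mathcal A$ on $m\le n-qb$ examples outside those folds. Form
> $$\bigotimes_{j=1}^q\Big(a_\alpha+\tfrac1bX_{\alpha_j}^\top(y_{\alpha_j}-X_{\alpha_j}a_\alpha)\Big).$$
> Output the average $\widehat M_q$ of these tensors over all tuples and all tasks.

**The optimal constant.** Let $\mathcal N_\eta(\Pi)$ be the set of distributions on the ball of radius 2 within Wasserstein distance $W_2\le\eta$ of $\Pi$. Define
$$
C^\star_{q,T}(\Pi,\eta)=T\cdot\inf_{\widehat M}\ \sup_{\Pi'\in\mathcal N_\eta(\Pi)}\mathbb E_{\Pi'}\|\widehat M-M_q(\Pi')\|^2,
$$
where the infimum is over all estimators. The neighborhood rules out an estimator that simply outputs $M_q(\Pi)$. It allows small changes in the shape of $\Pi$ as well as in its location.

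## 3 The power of held-out correction

We begin with the centroid. This result does not require the linear model (1).

**Theorem 1 (Test loss controls the meta-training error).** *Suppose that every task distribution $p$ satisfies $\mathbb E_p[xx^\top]=I$ and $\operatorname{Var}_p(x^\top Fx)\le\kappa\|F\|^2$ for all matrices $F$. Let the labels be arbitrary with $\mathbb E[\|x\|^2y^2]<\infty$, and define $w=\mathbb E_p[xy]$. Let $K\ge2$ divide $n$. For every inner algorithm with square-integrable output, $\widehat\mu=\widehat M_1$ is unbiased and*
$$
T\,\mathbb E\|\widehat\mu-\mu\|^2\le R^2+\frac1n\mathbb E\big[\|x\|^2(y-\langle x,\mathcal A(S_m)\rangle)^2\big]+\frac{\kappa(K-1)}n\mathbb E\|w-\mathcal A(S_m)\|^2,
$$
*where $(x,y)$ is a fresh example from the task. In model (1), for any $\sigma\ge0$,*
$$
T\,\mathbb E\|\widehat\mu-\mu\|^2\le R^2+\frac{d+2K}{n}L(\mathcal A). \tag{2}
$$

If $1\ll K\ll d$, the inner algorithm sees almost all the data, and its loss in (2) is still divided by the full sample size.

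For example, let $\sigma=0$. An algorithm that always returns an accurate pilot estimate of $\mu$ gives $(1+\gamma)R^2$, which is the best train-val constant. The interpolator closest to that pilot has loss about $(1-m/d)_+R^2$, and gives $\max\{1,\gamma\}R^2$. Algorithms that use more of the structure of $\Pi$ can do better still.

**Proof intuitions.** The correction on fold $k$ depends on fold $l$ through the adapted predictor, and conversely. That predictor has only $d$ coordinates, while the sample covariance of fold $l$ fluctuates in about $d^2/2$ directions. The covariance between two folds is therefore smaller than the variance of one fold by a factor of order $d$. The proof is in Appendix A.

## 4 Can any method do better?

From now on we work in model (1), with $d,n\to\infty$ and $d/n\to\gamma\in(0,\infty)$. The distributions $\Pi=\Pi_d$ are **arbitrary distributions on the unit ball**. Define
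$$
V_q(\mathcal A,\Pi)=\mathbb E\big(\|w\|^2+\gamma\ell_{\mathcal A}\big)^q-\|M_q(\Pi)\|^2,\qquad \Phi_q(m,\sigma^2)=\inf_{\mathcal A}V_q(\mathcal A,\Pi).
$$
The infimum is over algorithms that use $m$ examples with noise variance $\sigma^2$. By projection, we may assume that their outputs lie in the unit ball. In particular,
$$
\Phi_1(m,\sigma^2)=R^2+\gamma L_m .
$$

### 4.1 The optimal constant

**Theorem 2 (Optimal constant for every task distribution).** *Fix $q\ge1$, $\sigma>0$ and $\delta\in(0,1)$.*

*(a) (Upper bound) For every $T\ge1$, the train-correct method with a suitable $K$ and $\mathcal A$ shows that*
$$
C^\star_{q,T}(\Pi,1/d)\le\Phi_q\big((1-\delta)n,\sigma^2\big)+o(1).
$$

*(b) (Lower bound) For every $T\ge d^{3q+7}$,*
$$
C^\star_{q,T}(\Pi,1/d)\ge\Phi_q\big((1+\delta)n,\sigma^2\big)-o(1).
$$

*(c) (Adaptivity) There is an unbiased estimator, not depending on $\Pi$, such that*
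$$
\limsup_{d\to\infty}\ \limsup_{T\to\infty}\ \sup_\Pi\Big\{T\,\mathbb E\|\widehat M-M_q(\Pi)\|^2-\Phi_q\big((1-\delta)n,\sigma^2\big)\Big\}\le0 .
$$

The parameter $\delta$ allows for jumps in the Bayes learning curve. Suppose that $L_{cn}\to L(c)$ and that $L$ is continuous at $c=1$. Then, for $T\ge d^{10}$,
$$
C^\star_{1,T}(\Pi,1/d)=R^2+\gamma L_n+o(1). \tag{3}
$$
By monotonicity, a limiting curve always exists along a subsequence and has at most countably many jumps.

**Implications.** Equation (3) expresses the cost of meta-training through the best possible few-shot performance. Any structure that makes new tasks easier to learn reduces the number of training tasks needed, and nothing else about $\Pi$ matters apart from $R^2$.

For moment estimation, a task is worth one noisy copy $w+\sqrt{\ell/n}\,z$ of its coefficient vector. Here $z\sim\mathsf N(0,I_d)$, and $\ell$ is the loss of the Bayes learner on that task. Indeed, this copy has squared norm about $\|w\|^2+\gamma\ell$.

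Finally, a splitting method attains the optimum. The loss identified by Bai et al. is therefore not inherent in holding out data.

### 4.2 The noiseless model

Without noise, a single example can determine a task drawn from a discrete distribution, but an arbitrarily small perturbation of the task destroys this. We therefore use neighborhoods of fixed radius.

**Theorem 3 (Optimal constant without label noise).** *Let $\sigma=0$. Fix $q\ge1$, $\delta\in(0,1)$ and $\eta,s\in(0,1]$. There are constants $c,C>0$, depending only on $(q,\gamma,\delta)$, such that the following hold.*

*(a) For every $T\ge1$, the train-correct method shows that*
$$
C^\star_{q,T}(\Pi,\eta)\le\Phi_q\big((1-\delta)n,s\big)+C\sqrt{\eta/s}+o(1).
$$

*(b) If $s\le c\eta^2$ and $T\ge d^{3q+7}$, then*
$$
C^\star_{q,T}(\Pi,\eta)\ge\Phi_q\big((1+\delta)n,s\big)-Cs-o(1).
$$

Take $s=\sqrt\eta$ in (a) and $s=c\eta^2$ in (b), and let $\eta\to0$. The optimal constant is then the small-noise limit of the constant in Theorem 2.

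The table compares centroid constants for two task distributions with covariance $R^2I/d$, where $\|\mu\|+R\le1$.

| Law of $w-\mu$ | Train-val | Train-train | Optimal |
|---|---|---|---|
| Uniform on the sphere of radius $R$ | $(1+\gamma)R^2$ | $\ge\max\{1,\gamma\}R^2$ | $\max\{1,\gamma\}R^2$ |
| Uniform on $\{\pm R/\sqrt d\}^d$ | $(1+\gamma)R^2$ | $\ge\max\{1,\gamma\}R^2$ | $R^2$ |

The train-val and train-train entries follow from Theorems 3 and 4 of Bai et al., since the mean squared errors of both methods depend only on the covariance. The train-train constant has the form $R^2d\,\mathbb E\operatorname{tr}(A^2)/(\mathbb E\operatorname{tr}A)^2$, where $A\succeq0$ has rank at most $\min\{n,d\}$. Cauchy–Schwarz gives the stated bound.

On the sphere, symmetry gives noiseless Bayes loss $(1-m/d)_+R^2$. Noise of variance $s$ adds $O(s)$ when $m/d$ stays away from 1.

On the cube, the least squares vertex $w'$ satisfies $\|X(w-w')\|^2\le9sm$ with high probability. A fixed vertex at squared distance at least $t$ satisfies this with probability at most $(9es/t)^{m/2}$. A union bound over the $2^d$ vertices gives Bayes loss $O(s)+o(1)$ at every fixed ratio $m/d$.

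### 4.3 Overview of techniques

The main difficulty is Theorem 2(b), because there is no formula for the posterior of an arbitrary $\Pi$.

**A least favorable perturbation.** Consider the $i$-th coordinate of the centroid. We reweight tasks in proportion to $w_i-\mu_i$, and we also shift each task along coordinate $i$ by an amount proportional to its own Bayes loss. The reweighting produces the term $R^2$, and the shift produces $\gamma L_n$. Products of these perturbations handle higher moments.

**Short lists do not help.** A learner can choose among $e^{n^c}$ candidates, for $c<1$, using $o(n)$ extra examples. At a sample size where the Bayes curve is nearly flat, no such list can beat the posterior mean. We deduce that the Bayes error is essentially a function of the task, and that the predictive distribution is nearly Gaussian.

**Revealing a few coordinates.** Revealing the perturbed coordinates can only increase the Fisher information. It also makes the corresponding columns of $X$ independent of the posterior. The information then becomes an explicit Gaussian integral, which we evaluate using the list argument.

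## 5 Conclusion

For linear tasks with Gaussian inputs, the Bayes few-shot error determines the optimal constant for learning each moment of the task distribution. Held-out correction attains this constant.

Three questions remain open. Our lower bound uses polynomially many tasks, and we have not optimized the exponent. The adaptive estimator has no polynomial guarantee on time or on the number of tasks, although Theorem 1 applies to any efficient inner algorithm. Finally, Theorem 1 covers nonlinear tasks and non-Gaussian inputs, for which we do not have a matching lower bound.

## A Proof of Theorem 1

**Lemma A.1.** *Let $Z,Z'$ be independent. Let $G=G(Z)$ and $G'=G'(Z')$ be matrices of the same shape, such that $\mathbb E\langle F,G\rangle^2$ and $\mathbb E\langle F,G'\rangle^2$ are at most $\lambda\|F\|^2$ for all $F$. Then for vectors $u=u(Z')$ and $v=v(Z)$,*
$$
|\mathbb E\langle Gu,G'v\rangle|\le\lambda\big(\mathbb E\|u\|^2\,\mathbb E\|v\|^2\big)^{1/2}.
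$$

*Proof.* By duality and Cauchy–Schwarz, $\|\mathbb E[fG]\|^2\le\lambda\mathbb Ef^2$ for every scalar random variable $f$. The same holds for $G'$. By independence,
$$
\mathbb E\langle Gu,G'v\rangle=\sum_{c,i,j}\mathbb E[G_{ci}v_j]\,\mathbb E[G'_{cj}u_i].
$$
Apply Cauchy–Schwarz to this sum, and then the preceding bound with $f=v_j$ and $f=u_i$. ∎

Fix one task. Put
$$
e_k=w-a_k,\qquad H_k=X_k^\top X_k/b-I,\qquad \zeta_k=X_k^\top(y_k-X_kw)/b .
$$
The corrected vector of fold $k$ is $w+\xi_k$, where $\xi_k=H_ke_k+\zeta_k$. Both $H_ke_k$ and $\zeta_k$ have mean zero given the task and everything outside fold $k$. This proves unbiasedness and gives
$$
T\,\mathbb E\|\widehat\mu-\mu\|^2=R^2+K^{-2}\sum_{k,l}\mathbb E\langle\xi_k,\xi_l\rangle .
$$

Conditionally, $\xi_k$ is a centered average of $b$ independent copies of $x(y-\langle x,a_k\rangle)$. Hence $\mathbb E\|\xi_k\|^2\le b^{-1}\mathbb E[\|x\|^2(y-\langle x,a_k\rangle)^2]$.

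Let $k\ne l$. Integrating out fold $l$ gives $\mathbb E\langle\zeta_k,\xi_l\rangle=0$. Integrating out fold $k$ gives $\mathbb E\langle H_ke_k,\zeta_l\rangle=0$. For the remaining term, condition on the task, the other folds and the randomness of $\mathcal A$. Lemma A.1 with $\lambda=\kappa/b$ gives
$$
\mathbb E\langle H_ke_k,H_le_l\rangle\le(\kappa/b)\,\mathbb E\|e_1\|^2 .
$$
Summing over $k$ and $l$ proves the first bound.

In model (1), we have $\kappa=2$ and $\mathbb E[\|x\|^2(\langle x,e\rangle+\sigma\varepsilon)^2]=(d+2)\|e\|^2+d\sigma^2$. This gives (2). ∎

## B Proof of Theorem 2

We write $U\approx V$ if $U-V\to0$ in probability. Whenever we use this notation, each moment of both variables is bounded for large $d$. The convergence therefore holds in every $L^p$ and is preserved by sums and products. Constants may depend on $q$, $\gamma$ and $\sigma$. Since the sequence $\Pi_d$ is arbitrary, all errors are uniform in $\Pi$.

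We use the following continuity property. If $\sigma>0$, $m\le2n$ and $\Pi'\in\mathcal N_{1/d}(\Pi)$, then
$$
\sup_{\mathcal A}|V_q(\mathcal A,\Pi')-V_q(\mathcal A,\Pi)|=O(d^{-1/2}). \tag{4}
$$
To see this, couple $w$ and $w'$ optimally. By Pinsker's inequality, the laws of their samples are within total variation distance $\sqrt m\|w-w'\|/(2\sigma)$. All functions involved are bounded and Lipschitz in $w$.

### B.1 The upper bound and adaptivity

**Lemma B.1.** *Fix $K\ge2q$ and $\sigma\ge0$. Let $\Pi'$ be supported on the ball of radius 2, and let $\mathcal A$ take values in the unit ball. Then $\widehat M_q$ is unbiased and*
$$
T\,\mathbb E\|\widehat M_q-M_q(\Pi')\|^2\le V_q(\mathcal A,\Pi')+C/K+o(1).
$$

*Proof.* Let $Z_k\in\mathbb R^{b\times(d+1)}$ have the rows $(x_i,\varepsilon_i)$ of fold $k$. Let $G_k$ consist of the first $d$ rows of $Z_k^\top Z_k/b-I$. Then $\mathbb E\langle F,G_k\rangle^2\le2\|F\|^2/b$, and $\|G_k\|_{\rm op}$ has bounded moments.

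Put $u_\alpha=(w-a_\alpha,\sigma)$ and $\ell_\alpha=\|u_\alpha\|^2$. The $j$-th corrected vector is $w+G_{\alpha_j}u_\alpha$. Given $(w,u_\alpha)$, these $q$ vectors are independent with mean $w$. This proves unbiasedness.

We claim that for folds $k\in\alpha$ and $l\in\alpha'$,
$$
\langle w,G_ku_\alpha\rangle\approx0,\qquad \|G_ku_\alpha\|^2\approx K\gamma\ell_\alpha,\qquad \langle G_ku_\alpha,G_lu_{\alpha'}\rangle\approx0\ \text{ if }k\ne l. \tag{5}
$$

The first quantity has variance $O(1/b)$.

For the second, fix a unit vector $u$. Then $(Z_k^\top Z_k/b-I)u$ has the law of $(\chi_b^2/b-1)u+(\chi_b/b)z$, where $z$ is an independent standard Gaussian vector in $u^\perp$. Its squared norm is $\approx d/b$, and its last coordinate is $\approx0$.

For the third, condition on everything except $Z_k$ and $Z_l$. Then $u=u_\alpha$ depends only on $Z_l$, and $v=u_{\alpha'}$ depends only on $Z_k$. Let $C_k=G_k^{\otimes2}-\mathbb EG_k^{\otimes2}$, and let $G',G''$ be independent fresh copies of $G_k$. By bilinearity,
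$$
\begin{aligned}
\mathbb E\langle G_ku,G_lv\rangle^2={}&\mathbb E\langle C_ku^{\otimes2},C_lv^{\otimes2}\rangle+\mathbb E\langle G'u,G_lv\rangle^2\\
&+\mathbb E\langle G_ku,G'v\rangle^2-\mathbb E\langle G'u,G''v\rangle^2 .
\end{aligned}
$$
The last three terms are $O(1/b)$, by integrating out $G'$.

For $\|F\|=1$, write $\langle F,G_k^{\otimes2}\rangle=\langle G_k,\mathbf FG_k\rangle$, where $\mathbf F$ is a symmetric operator on matrices with Hilbert–Schmidt norm at most 1. The gradient of this function in $Z_k$ has norm at most $(4/b)\|Z_k\|_{\rm op}\|\mathbf FG_k\|$. Also $\|\mathbf FG_k\|\le\|G_k\|$ and $\mathbb E\|\mathbf FG_k\|^2\le2/b$. The Gaussian Poincaré inequality gives
$$
\mathbb E\langle F,C_k\rangle^2\le\frac{16}{b^2}\Big(\mathbb E\big[\|Z_k\|_{\rm op}^4\|G_k\|^2\big]\Big)^{1/2}\Big(\frac2b\Big)^{1/2}=O(1/d).
$$
Lemma A.1 now bounds the first term by $O(1/d)$. This proves (5).

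By (5), the second moment of the single-task statistic is at most $o(1)$ plus the average over $\alpha,\alpha'$ of
$$
\mathbb E\prod_{j=1}^q\Big(\|w\|^2+\mathbf 1\{\alpha_j=\alpha'_j\}\,K\gamma\sqrt{\ell_\alpha\ell_{\alpha'}}\Big).
$$
Expand the product and use $(\ell_\alpha\ell_{\alpha'})^{r/2}\le(\ell_\alpha^r+\ell_{\alpha'}^r)/2$. Given either tuple, the other agrees with it in $r$ specified positions with probability at most $(K-q)^{-r}$. The average is therefore at most
$$
(1-q/K)^{-q}\,\mathbb E(\|w\|^2+\gamma\ell_{\mathcal A})^q .
$$
Subtracting $\|M_q(\Pi')\|^2$ finishes the proof. ∎

**Proof of part (a).** Choose $\mathcal A$ within $o(1)$ of the infimum defining $\Phi_q((1-\delta)n,\sigma^2)$. Apply Lemma B.1 with $K\ge2q/\delta$, and then (4). Finally, let $K\to\infty$ sufficiently slowly. ∎

**Proof of part (c).** Fix $d$. The distributions on the unit ball are compact in $W_2$, so they have a finite $1/d$-net. Construct the single-task statistic of part (a) for each net point. Each statistic is unbiased for every $\Pi$, and its fourth moment is bounded uniformly in $\Pi$.

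Use $\lceil\sqrt T\rceil$ tasks to select the statistic with the smallest empirical second moment. Average it over the remaining tasks. This estimator is unbiased. By Chebyshev's inequality, $T$ times its risk converges to the smallest variance among the statistics, uniformly in $\Pi$. The proof of part (a) and (4) bound that variance. ∎

### B.2 The posterior of an arbitrary task distribution

A *list* is a collection of bounded vectors $c_1,\dots,c_B$ computed from a sample and independent randomness.

**Lemma B.2.** *For $\sigma\ge0$ and bounded $w$, one can use $n'$ further examples to select an index $\hat\jmath$ such that*
$$
\mathbb E\Big[\|w-c_{\hat\jmath}\|^2-\min_j\|w-c_j\|^2\Big]\le C\sqrt{\log(2B)/n'} .
$$

*Proof.* Select the candidate with the smallest empirical squared error. Given $w$ and the list, the error of $c_j$ has the law of $(\sigma^2+\|w-c_j\|^2)\chi^2_{n'}/n'$. If $\log(2B)\le n'$, Bernstein's inequality and a union bound give the claim. Otherwise the claim follows from boundedness. ∎

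Let
$$
\hat w_m=\mathbb E[w\mid S_m],\qquad e_m=w-\hat w_m,\qquad v_m=\mathbb E\|e_m\|^2,\qquad n'=\lceil n^{0.7}\rceil .
$$
The sequence $v_m$ is nonincreasing and lies in $[0,1]$. By the pigeonhole principle, there is an $N\in[n+2,n+n^{0.8}]$ with
$$
v_{N-2}-v_{N+n'}=o(1). \tag{6}
$$
Fix this $N$, and write $S=S_N$, $\hat w=\hat w_N$ and $e=e_N$. Since $\mathbb E\|e_m-e\|^2=v_m-v_N$ for $m\le N$, both $e_{N-1}$ and $e_{N-2}$ are within $o(1)$ of $e$ in $L^2$.

**Lemma B.3.** *For every list computed from $S$ with $\log(2B)=o(n')$,*
$$
\text{(i)}\quad\mathbb E\min_j\|w-c_j\|^2\ge v_N-o(1),\qquad\quad\text{(ii)}\quad\mathbb E\max_j|\langle c_j,e\rangle|=o(1).
$$

*Proof.* The candidate selected in Lemma B.2 uses $N+n'$ examples, so its mean squared error is at least $v_{N+n'}$. Together with (6), this gives (i).

Apply (i) to the list $\hat w\pm tc_j$, for a fixed $t>0$. This gives $2t\,\mathbb E\max_j|\langle c_j,e\rangle|\le Ct^2+o(1)$. Divide by $t$ and let $t\to0$. ∎

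**Lemma B.4 (The task determines the error).** *There is a function $g(w)\in[\sigma^2,\sigma^2+4]$, taking $O(d)$ values, such that $\sigma^2+\|e\|^2\approx g(w)$.*

*Proof.* Fix an integer $J$. Let $\bar w$ be the mean of $J$ independent draws from the posterior given $S$. Let $\mathbb E_*$ denote expectation over these draws only. Put $\beta=n^{0.6}$ and
$$
F=-\beta^{-1}\log\mathbb E_*\exp\big(-\beta\|w-\bar w\|^2\big)\in[0,4].
$$
Jensen's inequality gives $F\le\|e\|^2+1/J$.

By the definition of $F$, the event $\|w-\bar w\|^2\le F+1/\beta$ has probability at least $\frac12\exp(-4\beta)$ given $(w,S)$. A list of $\lceil\exp(5\beta)\rceil$ independent copies of $\bar w$ therefore contains such a point with probability $1-o(1)$. Lemma B.3(i) gives $\mathbb EF\ge v_N-o(1)$. Combining the two bounds,
$$
\mathbb E\big|F-\|e\|^2\big|\le2/J+o(1). \tag{7}
$$

Now fix $w$, and regard $F$ as a function of $(X,\varepsilon)$. Let $U(w')=\frac12\|\varepsilon+X(w-w')/\sigma\|^2$. Then
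$$
\beta F=J\log\int\exp(-U)\,d\Pi-\log\int\exp\Big(-\sum_{a=1}^JU(w^a)-\beta\|w-\bar w\|^2\Big)d\Pi^{\otimes J}.
$$
The gradient of $U(w')$ in $(X,\varepsilon)$ has norm at most $C(\|\varepsilon\|+\|X\|_{\rm op})$, uniformly in $w'$. The gradient of each logarithm is an average of sums of such gradients. The Gaussian Poincaré inequality therefore gives
$$
\operatorname{Var}(F\mid w)\le CJ^2N/\beta^2=o(1).
$$

With (7), this shows that $\|e\|^2$ is within $4/J+o(1)$ of $\mathbb E[\|e\|^2\mid w]$ in $L^1$. Since $J$ is arbitrary, we may take $g$ to be $\sigma^2$ plus this conditional mean, with the latter rounded down to a multiple of $1/d$. ∎

Put $\rho=\sigma^2/g(w)\le1$ and $\bar\varepsilon=\mathbb E[\varepsilon\mid S]=(y-X\hat w)/\sigma$. The next lemma relates the training error of the posterior mean to its test error. For product priors, a version in expectation appears in Barbier et al. (2020).

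**Lemma B.5.** *We have $\|\bar\varepsilon\|^2/N\approx\rho$.*

*Proof.* **Step 1: the posterior without the last example.** Let $V=\mathbb E[\|e_{N-1}\|^2\mid S_{N-1}]$. By Lemma B.3(ii), $\langle\hat w_{N-1},e_{N-1}\rangle\approx0$. Hence
$$
\|e_{N-1}\|^2\approx\|w\|^2-\|\hat w_{N-1}\|^2\approx\frac1{N-1}\sum_{i<N}y_i^2-\sigma^2-\|\hat w_{N-1}\|^2 .
$$
The right side is a function of $S_{N-1}$. Thus $\|e_{N-1}\|^2\approx V$, and so $\sigma^2+V\approx g$.

Let $e^1=e_{N-1}$, and let $e^2$ be a conditionally independent copy given $S_{N-1}$. The vector $e^2$ can be generated from $S_{N-1}$ and independent randomness. Lemma B.3(ii) therefore gives $\langle e^1,e^2\rangle\approx0$.

**Step 2: the predictive distribution is Gaussian.** Let $\varphi(t)=\mathbb E[\exp(it\langle x_N,e^1\rangle)\mid S_{N-1},x_N]$. Integrating over $x_N$ gives, for each $t$,
$$
\begin{aligned}
\mathbb E\big|\varphi(t)-\exp(-Vt^2/2)\big|^2=\mathbb E\Big[&\exp\big(-t^2\|e^1-e^2\|^2/2\big)\\
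&-2\exp\big(-t^2(\|e^1\|^2+V)/2\big)+\exp(-t^2V)\Big]\to0 .
\end{aligned}
$$

Let $r=y_N-\langle x_N,\hat w_{N-1}\rangle$. Its density $P$ given $(S_{N-1},x_N)$ has Fourier transform $\varphi(t)\exp(-\sigma^2t^2/2)$. Let $P_0$ be the density of $\mathsf N(0,\sigma^2+V)$. Fourier inversion and dominated convergence give
$$
\mathbb E\big[\|P-P_0\|_\infty+\|P'-P_0'\|_\infty\big]\to0 .
$$
Differentiating the Gaussian convolution shows that $\bar\varepsilon_N=-\sigma P'(r)/P(r)$. Since $r$ is bounded in probability,
$$
\bar\varepsilon_N\approx\frac{\sigma r}{\sigma^2+V}\approx\frac{\sigma r}g .
$$

**Step 3: averaging.** For $i\in\{N-1,N\}$, put $r_i=y_i-\langle x_i,\hat w_{N-2}\rangle$. We have $\mathbb E(r-r_N)^2=v_{N-2}-v_{N-1}=o(1)$. By symmetry, $\bar\varepsilon_i\approx\sigma r_i/g$ for both values of $i$.

Given $(w,S_{N-2})$, the two residuals are independent centered Gaussians with variance $\sigma^2+\|e_{N-2}\|^2\approx g$. Hence
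$$
\mathbb E\big[(\bar\varepsilon_{N-1}^2-\rho)(\bar\varepsilon_N^2-\rho)\big]\to0 .
$$
Exchangeability of the examples now gives $\mathbb E(\|\bar\varepsilon\|^2/N-\rho)^2\to0$. ∎

**Lemma B.6 (Side information does not change the overlap).** *Let $W$ be a function of $w$ that takes at most $d^{O(1)}$ values and determines $g(w)$. Let $w'$ be a conditionally independent copy of $w$ given $(S,W)$, and put $\varepsilon'=(y-Xw')/\sigma$. Then $\langle\varepsilon,\varepsilon'\rangle/N\approx\rho$.*

*Proof.* Generate one posterior draw for each possible value of $W$, and let $w'$ be the draw for the true value. The corresponding vectors $X^\top\varepsilon'/N$ form a list of polynomial size. With probability $1-o(1)$ they are all bounded by a constant, because $\|X\|_{\rm op}$ and $\|y\|$ are $O(\sqrt N)$. Set them to zero on the complementary event.

Lemma B.3(ii) gives $\langle Xe,\varepsilon'\rangle/N\approx0$. Since $\varepsilon=\bar\varepsilon-Xe/\sigma$, we obtain
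$$
\langle\varepsilon,\varepsilon'\rangle/N\approx\langle\bar\varepsilon,\varepsilon'\rangle/N .
$$
The same argument with the single vector $X^\top\bar\varepsilon/N$ gives $\langle\bar\varepsilon,\varepsilon\rangle/N\approx\|\bar\varepsilon\|^2/N\approx\rho$. Finally, $(S,W,\varepsilon')$ and $(S,W,\varepsilon)$ have the same law, so $\langle\bar\varepsilon,\varepsilon'\rangle/N\approx\rho$. ∎

### B.3 The lower bound

**Reductions.** The problem is invariant under rotations. Averaging over a uniformly random rotation shows that in some orthonormal basis,
$$
\frac1d\sum_{i=1}^d\mathbb E(1+dw_i^2)^{2q}\le C. \tag{8}
$$
In this basis, round each coordinate of $w$ toward zero to a multiple of $d^{-2}$. This preserves (8) and moves $w$ by at most $d^{-3/2}$. By (4), it changes $\Phi_q$ by $o(1)$.

Below, $\Pi$ denotes the rounded distribution, and $N$ and $g$ are those of Section B.2 for this distribution. We give the estimator $N\ge n$ examples per task, which can only help it.

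**The perturbations.** Fix $\omega\in(0,1)$, and put
$$
\tau=g(w)/N,\qquad h=\sigma\omega/\sqrt N .
$$
Let $D_if$ be the forward difference quotient of $f$ in coordinate $i$, with step $h$. Throughout, $u=(u_1,\dots,u_q)$ ranges over tuples of distinct coordinates, and $M_u$ is the corresponding entry of $M_q(\Pi)$. Define a signed measure $\nu_u$ by
$$
\int f\,d\nu_u=\mathbb E\Big[\Big(\prod_{j=1}^q(w_{u_j}+\tau D_{u_j})\Big)f(w)\Big]-M_u\,\mathbb Ef(w).
$$
The differences act only on $f$, and not on the coefficients $w_{u_j}$ and $\tau$.

The measure $\nu_u$ has total mass zero. Its total variation is bounded, because $\tau/h=O(d^{-1/2})$. For large $d$, it is supported on the ball of radius $3/2$. Its effect on the target entry is
$$
A_u:=\int\prod_jw_{u_j}\,d\nu_u=\mathbb E\prod_j(w_{u_j}^2+\tau)-M_u^2 .
$$
By (8), $\mathbb E\sum_i(w_i^2+\tau)^2=O(1/d)$. Including tuples with a repeated coordinate would therefore change the sum of either term by $O(1/d)$. Consequently,
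$$
\sum_uA_u=A+o(1),\qquad A:=\mathbb E(\|w\|^2+\gamma g)^q-\|M_q(\Pi)\|^2. \tag{9}
$$
By Lemma B.4, $A=V_q(\hat w_N,\Pi)+o(1)\ge\Phi_q((1+\delta)n,\sigma^2)-o(1)$.

**The Fisher information.** Let $p_w$ be the density of $S$ given $w$, and write $p_\nu=\int p_w\,d\nu$. Put $I_u=\int p_{\nu_u}^2/p_\Pi$. We claim that
$$
\sum_uI_u\le A+C\omega^2+o(1), \tag{10}
$$
where $C$ does not depend on $\omega$.

Let $X_u$ consist of the columns of $X$ indexed by $u$. Shifting the coordinates $u$ of $w$ by $\sigma z/\sqrt N$, where $z\in\{0,\omega\}^q$, multiplies $p_w(S)$ by
$$
\Lambda(z)=\exp\Big(\frac{\langle\varepsilon,X_uz\rangle}{\sqrt N}-\frac{\|X_uz\|^2}{2N}\Big).
$$
Let $\Delta_j$ be the forward difference in $z_j$ with step $\omega$, and set
$$
Y=\Big(\prod_j\big(w_{u_j}+(\tau/h)\Delta_j\big)\Big)\Lambda(0).
$$
Then $p_{\nu_u}/p_\Pi=\mathbb E[Y\mid S]-M_u$ and $\mathbb EY=M_u$.

Take $W=(g(w),w_{u_1},\dots,w_{u_q})$, which has polynomially many values. Let $w'$ and $\varepsilon'$ be as in Lemma B.6, and define $\Lambda'$ and $Y'$ from them. By Jensen's inequality,
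$$
I_u+M_u^2\le\mathbb E\big(\mathbb E[Y\mid S,W]\big)^2=\mathbb E[YY'].
$$

The posterior given $(S,W)$ depends only on $W$, the other columns $X_{-u}$, and the vector
$$
y-X_uw_u=X_{-u}w_{-u}+\sigma\varepsilon .
$$
Hence $X_u$ is independent of $(w,\varepsilon,\varepsilon')$. Integrating over its rows gives
$$
\Psi(z,z'):=\mathbb E_{X_u}[\Lambda(z)\Lambda'(z')]=\det(I+Q)^{-N/2}\exp\Big(\frac12\sum_{i=1}^Nt_i^\top(I+Q)^{-1}t_i\Big),
$$
where $Q=(zz^\top+z'z'^\top)/N$ and $t_i=(\varepsilon_iz+\varepsilon_i'z')/\sqrt N$.

We have $\|\varepsilon\|^2/N\approx\|\varepsilon'\|^2/N\approx1$. By Lemma B.6,
$$
\Psi(z,z')\approx\Psi_0(z,z'):=\exp\big(\rho\langle z,z'\rangle\big).
$$
The required moment bounds follow from $\mathbb E\Lambda(z)^p=(1-p(p-1)\|z\|^2/N)^{-N/2}$. The convergence is uniform in $u$, because it holds along every sequence of tuples.

The coefficients in $Y$ and $Y'$ agree, so
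$$
\mathbb E[YY']=\mathbb E\Big[\Big(\prod_j\big(w_{u_j}+(\tau/h)\Delta_j\big)\big(w_{u_j}+(\tau/h)\Delta'_j\big)\Big)\Psi(0,0)\Big],
$$
where $\Delta'_j$ acts on $z'_j$. The coefficient of each value $\Psi(z,z')$ is at most $C_\omega d^{-q}\prod_j(1+dw_{u_j}^2)$ in absolute value. By Jensen's inequality and (8),
$$
d^{-q}\sum_u\mathbb E\prod_j(1+dw_{u_j}^2)^2\le C .
$$
Cauchy–Schwarz now shows that replacing $\Psi$ by $\Psi_0$ changes $\sum_u\mathbb E[YY']$ by $o(1)$.

The function $\Psi_0$ factors over $j$, and $(\tau/h)^2=\tau/(\rho\omega^2)$. After the replacement, the integrand equals
$$
\prod_j\Big(w_{u_j}^2+\tau\,\frac{\exp(\rho\omega^2)-1}{\rho\omega^2}\Big)\le\prod_j\big(w_{u_j}^2+\exp(\omega^2)\,\tau\big).
$$
Summing over $u$ and subtracting $\sum_uM_u^2$ proves (10).

**From information to risk.** Put $\vartheta=d^{-q-3}$, $|\nu|=\sum_u|\nu_u|$ and $\alpha_0=2\vartheta|\nu|(\mathbb R^d)=O(d^{-3})$. For $\theta$ with $\max_u|\theta_u|\le\vartheta$, define
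$$
\Pi_\theta=(1-\alpha_0)\Pi+2\vartheta|\nu|+\sum_u\theta_u\nu_u\ \ge\ (1-\alpha_0)\Pi+\vartheta|\nu| . \tag{11}
$$
This is a probability distribution within $W_2$ distance $O(d^{-3/2})$ of the original, unrounded distribution. It therefore lies in the required neighborhood. The per-task Fisher information for $\theta_u$ is at most $I_u/(1-\alpha_0)$. The $u$-th entry of $M_q(\Pi_\theta)$ is affine in $\theta_u$, with slope $A_u$.

We use the van Trees inequality (Gill and Levit, 1995). Suppose a scalar parameter has prior density $\vartheta^{-1}\cos^2(\pi\theta/2\vartheta)$ on $[-\vartheta,\vartheta]$, and each of $T$ observations has Fisher information at most $I$. Then the Bayes risk for an affine target with slope $a$ is at least $a^2/(TI+\pi^2/\vartheta^2)$.

Give the $\theta_u$ independent priors of this form. Apply the inequality to each coordinate, conditionally on the others. Using $a^2/x\ge2a-x$, every estimator satisfies
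$$
T\sup_\theta\mathbb E\|\widehat M-M_q(\Pi_\theta)\|^2\ge\sum_u\Big(2A_u-\frac{I_u}{1-\alpha_0}-\frac{\pi^2}{T\vartheta^2}\Big). \tag{12}
$$
For $T\ge d^{3q+7}$, the last terms sum to $O(1/d)$. By (9) and (10), the right side is at least $A-C\omega^2-o(1)$. Since $\omega$ is arbitrary, part (b) follows. ∎

## C Proof of Theorem 3

### C.1 Proof of part (a)

Let $m=(1-\delta)n$, and let $\mathcal A$ be within $o(1)$ of the infimum defining $\Phi_q(m,s)$. Put $t=m\eta/s$. We construct an algorithm $\mathcal A'$ for noiseless data.

Given $m$ examples $(X,y)$, draw $B=\lceil\exp(3t)\rceil$ independent vectors $\varepsilon^j\sim\mathsf N(0,I_m)$. Form the list
$$
c_j=\mathcal A\big(X,\ y+\sqrt s\,\varepsilon^j\big).
$$
Select a candidate by Lemma B.2, using $\delta n/2$ further examples. The expected cost of selection is at most $C\sqrt{\eta/s}+o(1)$.

We use rejection sampling to show that the list contains a good candidate. Let the true task be $w'\sim\Pi'\in\mathcal N_\eta(\Pi)$, coupled with $w\sim\Pi$ so that $\mathbb E\|w-w'\|^2\le\eta^2$. Put $a=X(w-w')/\sqrt s$. Except with probability $\eta+o(1)$, we have $\|w-w'\|^2\le\eta$ and $\|a\|^2\le2t$. Condition on such a triple $(w,w',X)$.

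Let $f$ be the density of $\mathsf N(a,I)$ with respect to $\mathsf N(0,I)$. Under $\mathsf N(a,I)$, the variable $\log f$ is Gaussian with mean at most $t$ and variance at most $2t$. Thus $f\le\exp(2t)$ with probability $1-o(1)$.

For the analysis only, accept each index $j$ independently with probability $\min\{1,f(\varepsilon^j)\exp(-2t)\}$. Each acceptance probability is $(1-o(1))\exp(-2t)$, so some index is accepted with probability $1-o(1)$. The first accepted vector has a law within total variation $o(1)$ of $\mathsf N(a,I)$. The labels passed to $\mathcal A$ for this index therefore have, up to $o(1)$, the law $\mathsf N(Xw,sI)$.

The functions in $V_q$ are bounded, Lipschitz, and increasing in the error. Hence
$$
V_q(\mathcal A',\Pi')\le\Phi_q(m,s)+C\eta+C\sqrt{\eta/s}+o(1),
$$
where the left side is evaluated without noise. Note that $\eta\le\sqrt{\eta/s}$ and that $\mathcal A'$ uses at most $(1-\delta/2)n$ examples. Lemma B.1 with $K\to\infty$ slowly finishes the proof. ∎

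### C.2 Proof of part (b)

**Case 1: $\gamma\le1$.** Use the construction of Section B.3 with $\tau=0$, and reveal each task vector to the estimator. The Fisher information is then
$$
I_u=\operatorname{Var}\Big(\prod_jw_{u_j}\Big)=A_u .
$$
Inequality (12) gives
$$
C^\star_{q,T}(\Pi,\eta)\ge\mathbb E\|w\|^{2q}-\|M_q(\Pi)\|^2-o(1).
$$
With $m=(1+\delta)n$ examples and noise variance $s$, least squares has mean squared error $sd/(m-d-1)=O(s)$. Therefore $\Phi_q(m,s)\le\mathbb E\|w\|^{2q}-\|M_q(\Pi)\|^2+Cs$, which proves the claim.

**Case 2: $\gamma>1$.** Construct $N$ and the family $\Pi_\theta$ in (11) for noise variance $s$. Let $\zeta$ have the law $\mathsf N(0,\eta^2I/(16d))$ conditioned on $\|\zeta\|\le\eta/2$. The conditioning removes exponentially small probability.

Let $\Pi'_\theta$ be the law of $w+\zeta$, where $w\sim\Pi_\theta$ is independent of $\zeta$. Then $\Pi'_\theta\in\mathcal N_\eta(\Pi)$ for large $d$. The law of $\zeta$ is invariant under coordinate sign changes, so moment entries with distinct indices are unchanged. In particular, the slopes are still $A_u$.

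Since $d/N\to\gamma>1$, the standard bound on the smallest singular value of a Gaussian matrix gives $XX^\top\succeq16cd\,I$ for some $c=c(\gamma)>0$, except with exponentially small probability. On this event, and for $s\le c\eta^2$, add an independent vector with law
$$
\mathsf N\big(0,\ \eta^2XX^\top/(16d)-sI\big)
$$
to the noisy labels. Otherwise leave the labels unchanged. For every $w$, this Markov kernel turns a noisy sample from $w$ into a noiseless sample from $w+\zeta$, up to total variation $\exp(-\Omega(d))$.

For a family that is affine in $\theta$, the Fisher information is $\int(\partial_{\theta_u}p_\theta)^2/p_\theta$. A Markov kernel cannot increase it. By (11), both the simulated and the exact noiseless families satisfy $|\partial_{\theta_u}p_\theta|\le p_\theta/\vartheta$. On the convex cone $|a|\le x/\vartheta$, the function $(a,x)\mapsto a^2/x$ is $O(\vartheta^{-2})$-Lipschitz.

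The Fisher information of the noiseless family is therefore at most
$$
I_u/(1-\alpha_0)+\vartheta^{-2}\exp(-\Omega(d)).
$$
The extra terms sum to $o(1)$ over all $u$. Thus (12) holds for $\Pi'_\theta$ up to $o(1)$, and (9) and (10) give
$$
C^\star_{q,T}(\Pi,\eta)\ge\Phi_q\big((1+\delta)n,s\big)-o(1).\qquad∎
$$
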